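# Which Weight Penalties Can Undo Mislabelling? A Zero–One Law for Double Regularisation

Claude

*Autonomous unpublished manuscript*

## Abstract

DRFit trains a classifier on mislabelled data by fitting observation weights together with the model, using a convex penalty on the weights and a ridge penalty on the parameters. Its inventors asked what fraction of the bias of ordinary logistic regression can remain after optimal tuning. We determine the worst case of this fraction for every convex weight penalty that is finite near 1. The setting is the large-sample limit of a correctly specified logistic model without intercept, with at least four symmetrically distributed covariates and labels flipped with probability $q\in(0,1/2)$. The weights have mean one in each class, and bias is measured in Euclidean norm.

The answer is always 0 or 1. It is 0 for essentially one penalty, a rescaled binary entropy that depends on $q$. For every other penalty there are finitely supported covariate distributions, in general ill-conditioned, on which no choice of the two regularisation parameters and no local optimum removes more than an arbitrarily small part of the bias. For the original entropy penalty without ridge, two covariates with identity covariance suffice. We also give an obstruction to exact recovery with three or more classes.

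**Keywords:** Mislabelled data, observation weights, DRFit, self-paced learning, Fisher consistency, lower bounds.

## 1. Introduction

Wrong labels bias a classifier, and more data do not make the bias go away. One remedy is to put the flipping probabilities into the likelihood (Copas, 1988; Bootkrajang and Kabán, 2012; Patrini et al., 2017) or into importance weights (Liu and Tao, 2016). Another avoids a noise model and lets observations with a large loss count for less. Self-paced learning (Kumar et al., 2010), generalised cross entropy (Zhang and Sabuncu, 2018) and tilted risk minimisation (Li et al., 2021) are of this second kind.

Zetterqvist, Jörnsten and Jonasson (2021) formulate the second approach as a double regularisation, DRFit. The weights are optimised under a convex penalty $g$, with a fixed total in each class. They choose the entropy $g(\omega)=\omega\log\omega-\omega$ and state that, for two Gaussian classes, a suitable penalty strength returns exactly the clean logistic parameter $s^*$. For other covariates they consider

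$$\frac{\|\hat s(b^*)-s^*\|_2}{\|\hat s(0)-s^*\|_2},\tag{1}$$

where $\hat s(0)$ is the unweighted estimate and $\hat s(b^*)$ is the optimally tuned one. They compute the values 0.064 and 0.046 in two examples and pose the problem of bounding (1) in general. They also suggest studying other penalties.

Earlier negative results concern narrower families of methods. Long and Servedio (2010) show that label noise defeats convex potentials, but optimising out the weights usually leaves a non-convex objective. Olmin and Lindsten (2022) show that symmetric robust losses need not give reliable probabilities. Luo et al. (2026) observe, for a penalised-weight method in preference learning, that the scale of the parameter cannot be guaranteed in general. We know of no lower bound that covers all weight penalties and allows the hyperparameters to be chosen with knowledge of $s^*$.

In this paper we prove such a bound and find its only exception. For $0<\tau\le1$, put

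$$g_\tau(\omega)=\omega\log\omega+\frac{1-\tau\omega}{\tau}\log(1-\tau\omega),\qquad 0\le\omega\le1/\tau,\tag{2}$$

and $g_\tau=\infty$ elsewhere. Consider correctly specified logistic models without intercept, with at least four symmetrically distributed covariates and flipping probability $q\in(0,1/2)$. Theorem 5 says that the worst case of (1) is 0 if $g$ agrees with $g_{1-2q}$ on $(0,1/(1-q))$, up to a positive factor and an affine term. **For every other penalty it is 1**, even if the ridge penalty is also tuned and the most favourable local optimum is selected. No smoothness of $g$ is assumed. The original entropy is the limit of $g_\tau$ as $\tau\to0$, so it corresponds to labels that are pure noise.

The positive half of this result adapts a classical argument and is given in Section 3. The main contribution is the converse, proved in Section 4. Section 5 treats more than two classes. We do not use the Gaussian result of Zetterqvist et al.

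## 2. Methods

Let $x$ be the covariate, $y^*\in\{1,\dots,K\}$ the true label and $y$ the observed label. Given $x$ and $y^*=j$, we observe $y=k$ with probability $T_{jk}$. Write $p_k^*=\mathbb P(y^*=k)$ and $p_k=\mathbb P(y=k)$. The model assigns positive class probabilities $f_k(x;\theta)$.

We work with the population version of DRFit, which minimises

$$J(\theta,\omega)=\mathbb E\big[-\omega\log f_y(x;\theta)+\alpha g(\omega)\big]+\frac\lambda2\|\theta\|_2^2\quad\text{subject to}\quad\mathbb E[\omega\mid y=k]=\rho_k .\tag{3}$$

Here $\omega=\omega(x,y)$, $\alpha>0$ and $\lambda\ge0$. Unless stated otherwise, $\rho_k=p_k^*/p_k$, the value used by Zetterqvist et al.

A *penalty* is a lower semicontinuous convex function $g:\mathbb R\to(-\infty,\infty]$ that is infinite on $(-\infty,0)$ and finite near 1. Examples are the entropy, $-\log\omega$, $(\omega-1)^2$, $|\omega-1|$, and the constraint $0\le\omega\le C$ with $C>1$, which gives trimming.

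A feasible pair $(\theta,\omega)$ is a *fixed point* if each component minimises $J$ when the other is held fixed. In logistic regression $J$ is convex in each component, so every local minimiser is a fixed point. Our lower bounds hold for all fixed points.

## 3. Choice of weight regularisation function

Suppose that a label is kept with probability $\tau$ and is otherwise redrawn from a fixed distribution:

$$T_{jk}=\tau\mathbf 1\{j=k\}+\nu_k,\qquad \tau>0,\quad\nu_k\ge0 .\tag{4}$$

For two classes this covers all flipping probabilities whose sum is less than one.

**Proposition 1.** *Assume (4) and $\mathbb P(y^*=k\mid x)=f_k(x;\theta^*)$. Take $g=g_\tau$, $\alpha=1$ and $\lambda=0$. Then the minimum in (3) is attained at $\theta^*$, and every global minimiser satisfies $f(x;\theta)=f(x;\theta^*)$ almost surely.*

*Proof.* We have $g_\tau'(\omega)=\log(\omega/(1-\tau\omega))$. For $f,\nu>0$, the convex function $g_\tau(\omega)-\omega\log(f/\nu)$ is therefore minimal at $\omega=f/(\tau f+\nu)$. Evaluating it there gives

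$$-\omega\log f+g_\tau(\omega)\ge-\tau^{-1}\log(\tau f+\nu)+(\tau^{-1}-\omega)\log\nu .\tag{5}$$

Apply this with $f=f_y(x;\theta)$ and $\nu=\nu_y$. If $\nu_k=0$, then $\rho_k=1/\tau$ forces $\omega=1/\tau$ on class $k$, and (5) holds with equality and without its last term.

The constraints fix the expectation of the last term. Hence

$$J(\theta,\omega)\ge-\tau^{-1}\mathbb E\log\big(\tau f_y(x;\theta)+\nu_y\big)+\text{constant}.$$

Write $f^*=f(x;\theta^*)$. The law of $y$ given $x$ is $\tau f^*+\nu$. By Gibbs' inequality, the right side is minimal exactly when $f(x;\theta)=f^*$ almost surely. At $\theta^*$ equality holds for $\omega=f_y^*/(\tau f_y^*+\nu_y)$. These weights are feasible, since $\mathbb E[\omega\mathbf 1\{y=k\}]=p_k^*$. ∎

**Remark.** Inequality (5) is the variational form of the EM algorithm (Neal and Hinton, 1998), applied to the noise-corrected likelihood. Karakulev et al. (2024) derive a binary entropy penalty on observation weights by a similar variational argument. The optimal weights above are the importance weights of Liu and Tao (2016). Proposition 1 adds only that the class constraints of DRFit supply the correct normalisation.

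## 4. Theoretical results

In this section there are two classes, 0 and 1, and each label is flipped with probability $q=1-p\in(0,1/2)$. Put $\tau=1-2q$ and $\sigma(t)=1/(1+e^{-t})$.

A *design* consists of a vector $s^*\in\mathbb R^r\setminus\{0\}$ and an integrable covariate with $x=_d-x$ whose support spans $\mathbb R^r$. The true labels satisfy $\mathbb P(y^*=1\mid x)=\sigma(s^{*T}x)$, and the fitted model is $\sigma(s^Tx)$. Thus $\rho_0=\rho_1=1$, and clean data give the estimate $s^*$. Define

$$R_r(g,q)=\sup_{\text{designs}}\ \inf_s\frac{\|s-s^*\|_2}{\|\hat s(0)-s^*\|_2},$$

where $s$ ranges over the unweighted, unpenalised estimate $\hat s(0)$ and all fixed points for all $\alpha>0$ and $\lambda\ge0$. In particular $R_r\le1$.

Call $g$ *exceptional* if $g-Ag_\tau$ is affine on $(0,1/p)$ for some $A>0$. Since $g_\tau''(\omega)=1/(\omega(1-\tau\omega))$, a penalty is exceptional for at most one $q$.

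We will use the functions

$$\eta(t)=q+\tau\sigma(t),\qquad\phi(t)=\log\frac{\eta(t)}{\eta(-t)},\qquad h(t)=t-\phi(t),\qquad\omega^*(t)=\frac{\sigma(t)}{\eta(t)} .$$

Here $\phi(t)$ is the log-odds of the observed label when the true log-odds is $t$. It is odd and bounded, and

$$\phi'(t)=\frac{\tau}{1+(1-\tau^2)\sinh^2(t/2)} .$$

On $[0,\infty)$, therefore, $\phi$ is strictly concave, and $h$ is increasing and strictly convex. The function $\omega^*$ increases from $0$ to $1/p$.

Our designs are obtained by drawing a point proportionally to a finitely supported measure $\mu$ and giving it a random sign. The two classes are then mirror images. Averaging their weights preserves a fixed point, by convexity of $g$, so we may assume that they use the same weights.

For a point $x$ of $\mu$, write $t=s^{*T}x$ and $u=s^Tx$, and let $\omega^\pm$ be the weight of the observation $(\pm x,1)$. We call $\pm u$ the margin of that observation. With $b=1/\alpha$, a fixed point satisfies

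$$\int\big(\eta(t)\omega^++\eta(-t)\omega^--1\big)\,d\mu=0,\tag{6}$$

$$\int xD\,d\mu=\lambda\,\mu(\mathbb R^r)\,s,\qquad D=\eta(t)\sigma(-u)\omega^+-\eta(-t)\sigma(u)\omega^-,\tag{7}$$

$$\beta+b\log\sigma(\pm u)\in\partial g(\omega^\pm)\quad\text{at every point of }\mu.\tag{8}$$

The Lagrange multiplier $\beta$ exists because $g$ is finite near 1. By (8), a strictly larger margin never receives a smaller weight.

We begin with the original penalty, for which these equations can be solved.

**Proposition 2.** *For the entropy penalty with $\lambda=0$, there are designs with $r=2$ and identity covariance for which (1) is arbitrarily close to 1.*

*Proof.* Put mass $m_i$ at $e_i/\sqrt{m_i}$, where $(m_1,m_2)=(1-1/n,1/n)$, and let the true log-odds at these points be $(t_1,t_2)=(1,n)$. By (8), $\omega^+/\omega^-=e^{bu}$. Then (7) reads $(1-b)u_i=\phi(t_i)$, the rescaling of log-odds known for the $\alpha$-loss (Sypherd et al., 2022). Every fixed point is thus a multiple of $\hat s(0)$.

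We have $\|s^*\|_2^2\ge n$. Both $\|\hat s(0)\|_2^2=\sum m_i\phi(t_i)^2$ and $s^{*T}\hat s(0)=\sum m_it_i\phi(t_i)$ stay between positive constants. Hence the distance from $s^*$ to $\hat s(0)$ and its distance to the line spanned by $\hat s(0)$ are both $\|s^*\|_2+O(1)$. ∎

For a general penalty there is no closed form, and the weights may be discontinuous or unbounded functions of the loss. We first identify the penalties that can be unbiased at all margins at once. We then turn any defect into a design.

### Calibrated weights

Subtracting a linear function from $g$ changes $J$ by a constant, so assume $0\in\partial g(1)$. The graph of $\partial g$ is a complete nondecreasing curve (Rockafellar, 1970, Section 24). Hence there is a nondecreasing $W:\mathbb R\to[0,\infty]$ such that, for real $\omega$,

$$\xi\in\partial g(\omega)\iff W(\xi-)\le\omega\le W(\xi+).\tag{9}$$

Apart from jumps, (8) says that the weight at margin $u$ is

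$$\Omega_{b,\beta}(u)=W(\beta+b\log\sigma(u)).$$

Call $(b,\beta)$, with $b>0$, *calibrated* if $\Omega=\Omega_{b,\beta}$ is finite, is not identically zero, and satisfies

$$\Omega(t)=e^{h(t)}\Omega(-t)\tag{10}$$

for almost every $t$. This is the condition that $D=0$ when $u=t$.

Let $N_g$ be the countable set on which $\partial g$ has more than one element. Call $t>0$ *generic* if $\omega^*(\pm t)\notin N_g$ and there are no $w<1<w'$ in $N_g$ with $\eta(t)w'+\eta(-t)w=1$. All but countably many $t$ are generic.

**Proposition 3.** *Suppose that for every generic $t$ there is a calibrated pair $(b,\beta)$ with*

$$\beta+b\log\sigma(\pm t)\in\partial g(\omega^*(\pm t)).\tag{11}$$

*Then $g$ is exceptional.*

*Proof.* The pair may depend on $t$, and the task is to show that it does not.

*Step 1: a functional equation.* For a calibrated pair, one-sided limits in (10) give

$$\Omega(t+)=e^{h(t)}\Omega((-t)-)\le e^{h(t)}\Omega((-t)+)=\Omega(t-).$$

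So $\Omega$ is continuous and (10) holds everywhere. It is positive for large $t$, hence by (10) for very negative $t$, and hence everywhere. Thus $0<W<\infty$ on $(-\infty,\beta)$.

Say that $(b,\beta)$ *links* $\xi$ and $\xi'$ if $e^{(\xi-\beta)/b}+e^{(\xi'-\beta)/b}=1$. For linked points, (10) becomes

$$\log W(\xi)-\log W(\xi')=h\big((\xi-\xi')/b\big).\tag{12}$$

*Step 2: calibrated pairs lie on two lines.* Suppose that $(b,\beta)$ is calibrated and $W(\beta-)<\infty$. Then $\Omega(-t)\asymp e^{-t}$ as $t\to\infty$, so $W(\xi)\asymp e^{\xi/b}$ as $\xi\to-\infty$. For any calibrated $(b',\beta')$, equation (10) now gives $\Omega_{b',\beta'}(t)\asymp e^{(1-b'/b)t}$ as $t\to\infty$. This function is nondecreasing, so $b'\le b$. In particular, for calibrated pairs,

$$\beta<\beta'\ \Longrightarrow\ b'\le b .\tag{13}$$

It also follows that all calibrated pairs with $W(\beta-)<\infty$ have the same $b$. The remaining ones all have $\beta=\sup\{\xi:W(\xi)<\infty\}$.

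*Step 3: a bounded set contains finitely many calibrated pairs.* Suppose that $\xi_1>\xi_2>\xi_3$ are pairwise linked by calibrated pairs $(b_{ij},\beta_{ij})$. Put $t_{ij}=(\xi_i-\xi_j)/b_{ij}$. By (12), $h(t_{13})=h(t_{12})+h(t_{23})$. Strict convexity and $h(0)=0$ give

$$t_{13}<t_{12}+t_{23}.\tag{14}$$

First take three calibrated pairs with the same $b$ and with their $\beta$'s in an interval shorter than $b\log2$. The three numbers $e^{\beta/b}$ satisfy the strict triangle inequalities. They are therefore the pairwise sums of three distinct positive numbers $e^{\xi_i/b}$. These $\xi_i$ are pairwise linked and have $t_{13}=t_{12}+t_{23}$, contradicting (14).

Next take three calibrated pairs with the same $\beta$. For each, linking is a continuous decreasing involution of $(-\infty,\beta)$. The composition of the three involutions is a decreasing bijection, so it fixes some point. This produces three pairwise linked points, with one link for each value of $b$. The points are distinct, because two linked points determine $b$ when $\beta$ is given. Put

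$$\chi(t)=\log\frac{\log\sigma(-t)}{\log\sigma(t)},\qquad\text{so that}\qquad\chi'(t)=\int_0^1\big(\sigma(t)^a+\sigma(-t)^a\big)\,da .$$

Then $\chi(0)=0$, and $\chi$ is increasing and concave on $[0,\infty)$. Since $\chi(t_{ij})=\log\frac{\beta-\xi_j}{\beta-\xi_i}$, we get

$$\chi(t_{13})=\chi(t_{12})+\chi(t_{23})\ge\chi(t_{12}+t_{23}).$$

This again contradicts (14). Together with Step 2, it proves the claim.

*Step 4: the pair is constant.* For generic $t$, let $\xi_\pm(t)$ be the unique element of $\partial g(\omega^*(\pm t))$. Then $\xi_+$ is nondecreasing, $\xi_-$ is nonincreasing, and (11) gives

$$b(t)=\frac{\xi_+(t)-\xi_-(t)}t,\qquad\beta(t)=\xi_+(t)-b(t)\log\sigma(t).$$

These functions are locally bounded and have one-sided limits on $(0,\infty)$. By Step 3 they are piecewise constant. At a break point, $\xi_+$ can only jump up and $\xi_-$ can only jump down. Both $b$ and $\beta$ would then strictly increase, which (13) forbids.

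So $(b,\beta)$ is constant, and $g'(\omega^*(t))=\beta+b\log\sigma(t)$ for all but countably many real $t$. As $g_\tau'(\omega^*(t))=\log\sigma(t)-\log q$, the function $g-bg_\tau$ is affine on $(0,1/p)$. ∎

### Two covariates that detect every defect

Fix $\varepsilon\in(0,1)$, a generic $t_0$ and $B>2t_0$. Our design will put almost all its mass on one point with true log-odds $t_0$. We parametrise the line through $\hat s(0)$ and $s^*$ by $c$, with these two points at $c=0$ and $c=1$. Along this line, the heavy point will have margin and weights

$$u_c=\phi(t_0)+c\,h(t_0),\qquad w_\pm(c)=\frac{\sigma(\pm u_c)}{\eta(\pm t_0)} .$$

For $c\in[\varepsilon,2]$ we have $0<u_c<2t_0$ and $w_-(c)<1<w_+(c)$. The function $w_+$ is strictly increasing and $w_-$ is strictly decreasing.

The next definition lists the possible limits of fixed points. A *state* is a pair $(c,\Omega)$ with $c\in[\varepsilon,2]$ and $\Omega(4B)<\infty$, of one of two kinds.

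- In a *regular state*, $\Omega=\Omega_{b,\beta}$ with $b>0$, and $\xi_\pm:=\beta+b\log\sigma(\pm u_c)\in\partial g(w_\pm(c))$.
- In a *step state*, $\Omega=\Omega_-$ on $(-\infty,m)$ and $\Omega=\Omega_+$ on $[m,\infty)$, for some $|m|\le u_c$. The pair $(\Omega_-,\Omega_+)$ is either $(W(0-),W(0+))$ or $(W(-\infty),W(\infty))$. Moreover $\Omega_-=w_-(c)$ or $\Omega_+=w_+(c)$.

In both cases $\Omega(u)\ge1$ for $u>2t_0$. On the square $I=[-B,B]^2$, define $D_0(v,t)=\eta(t)-\sigma(v)$ and

$$D_{c,\Omega}(v,t)=\eta(t)\sigma(-u)\Omega(u)-\eta(-t)\sigma(u)\Omega(-u),\qquad u=v+c(t-v).$$

Note that $|u|\le3B$ on $I$.

**Proposition 4.** *For $r\ge4$ there are linearly independent continuous functions $z_1,\dots,z_{r-2}$ on $I$, with $\int_Iz_jD_0=0$, that have the following property. If a state satisfies*

$$\int_Iz_1D_{c,\Omega}=\int_Iz_2D_{c,\Omega}=0,\tag{15}$$

*then it is regular, $c=1$, and (10) holds almost everywhere on $(-B,B)$.*

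*Proof. Step 1: the conclusion holds if $D_{c,\Omega}=\kappa D_0$ almost everywhere, for some constant $\kappa$.* Suppose $c\ne1$ and use $(u,t)$ as coordinates. For almost every $u\in(2t_0,B)$,

$$\eta(t)\big[\sigma(-u)\Omega(u)+\sigma(u)\Omega(-u)\big]-\sigma(u)\Omega(-u)=\kappa\Big[\eta(t)-\sigma\Big(\frac{u-ct}{1-c}\Big)\Big]$$

on an interval of $t$, and hence as an identity of meromorphic functions. The poles of $\eta$ are purely imaginary, while the last term has poles with real part $u/c\ne0$. So $\kappa=0$. The bracket on the left must then vanish, contradicting $\Omega(u)\ge1$.

Thus $c=1$. Now $D_{c,\Omega}$ does not depend on $v$, so $\kappa=0$, which is (10). A step state cannot satisfy (10) on $(t_0,B)$, since $h$ is strictly increasing.

*Step 2: the functions $D_{c,\Omega}$ lie in a countable union of Lipschitz images in $L^1(I)$ of compact subsets of $\mathbb R$.* In step states, $c$ takes at most four values and $D_{c,\Omega}$ is Lipschitz in $m$.

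For regular states, the triples $(c,\xi_+,-\xi_-)$ are totally ordered coordinatewise. For different values of $c$ this follows from the monotonicity of $\partial g$. For equal values it holds because $t_0$ is generic, so at most one of $w_\pm(c)$ is in $N_g$. The $\ell^1$ distance $\delta$ between two triples therefore equals the difference between their values of the scalar $c+\xi_+-\xi_-$.

Restrict to states with $1/N\le b\le N$ and $\Omega(4B)\le N$, where $N$ is an integer. This scalar is then bounded. Since $b=(\xi_+-\xi_-)/u_c$ and $\beta=\xi_+-b\log\sigma(u_c)$, the parameters $(c,b,\beta)$ of two such states differ by $O(\delta)$. The derivative of $\log\sigma$ is bounded away from zero on $[-4B,4B]$. Marking the second state by primes, we obtain for small $\delta$

$$\Omega(\pm u-C\delta)\le\Omega'(\pm u')\le\Omega(\pm u+C\delta)\quad\text{on }I,$$

with $C$ independent of the two states.

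The variable $u$ has a uniformly bounded density under Lebesgue measure on $I$. Also, by monotonicity,

$$\int_{-3B}^{3B}\big(\Omega(u+C\delta)-\Omega(u-C\delta)\big)\,du\le2CN\delta .$$

Hence $\|D_{c,\Omega}-D_{c',\Omega'}\|_1=O(\delta)$. For larger $\delta$ this follows from boundedness. Extending each Lipschitz map to the closure of its domain proves the claim.

*Step 3: a random choice works.* Let $(\zeta_k)$ be dense in the unit ball of $\{\zeta\in C(I):\int\zeta D_0=0\}$. Put $z_j=\sum_k2^{-k}U_{jk}\zeta_k$, where the $U_{jk}$ are independent and uniform on $[0,1]$. The $z_j$ are almost surely linearly independent.

If $D=D_{c,\Omega}$ is not a multiple of $D_0$, then $\int\zeta_kD\ne0$ for some $k$. In that case (15) means

$$U_{jk}=-\frac{\sum_{l\ne k}2^{k-l}U_{jl}\int\zeta_lD}{\int\zeta_kD},\qquad j=1,2 .$$

Condition on the $U_{jl}$ with $l\ne k$. The right side is locally Lipschitz in $D$. By Step 2, its values over all such states form a null set in the plane, which $(U_{1k},U_{2k})$ almost surely avoids. Taking a union over $k$, we see that almost surely (15) holds only for multiples of $D_0$. Step 1 completes the proof. ∎

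### The zero–one law

**Theorem 5.** *Let $g$ be a penalty, $0<q<1/2$ and $r\ge4$.*

*(i) If $g$ is exceptional, then $R_r(g,q)=0$. More precisely, for $\lambda=0$ and one fixed $\alpha$, the global minimiser in $s$ is $s^*$ for every design.*

*(ii) Otherwise $R_r(g,q)=1$. More precisely, for every $\varepsilon>0$ there is a finitely supported design on which all fixed points, for all $\alpha>0$ and $\lambda\ge0$, satisfy*

$$\|s-s^*\|_2\ge(1-\varepsilon)\,\|\hat s(0)-s^*\|_2 .$$

*Proof.* For (i), take $\alpha=1/A$ and discard the affine term. With $\nu=q$ and $0<f<1$, the derivation of (5) uses only convexity and the values of the penalty on $(0,1/p)$. So the proof of Proposition 1 applies.

For (ii), Proposition 3 gives a generic $t_0$ for which no calibrated pair satisfies (11). Since $t_0$ is generic, at most one pair satisfies (11) at all. If there is one, its $\Omega_{b,\beta}$ is infinite somewhere or violates (10) on a set of positive measure. Choose $B>2t_0$ so that this happens inside $(-B,B)$. A regular state with $c=1$ satisfies (11) at $t_0$. Thus, for this or any larger $B$, the functions of Proposition 4 are such that **no state satisfies (15)**.

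*Step 1: the design.* Write $[v,t,z]=(v,t-v,z)\in\mathbb R^r$ for $z\in\mathbb R^{r-2}$, and set

$$s^*=(1,1,0,\dots,0),\qquad s^0=(1,0,\dots,0).$$

The point $[v,t,z]$ has true log-odds $t$. Under $(1,c,0,\dots,0)$ its margin is $v+c(t-v)$.

On a ray $v=at$, $t>0$, with $0<a<\tau$, the function $D_0$ is positive for small $t$ and negative for large $t$. Two such rays supply four points whose vectors $(v,t-v)D_0(v,t)$ positively span the plane. Take $B$ large enough that $I$ contains them, and then take $z=(z_j)$ from Proposition 4.

Let $\gamma_n$ be the uniform distribution on a regular $n\times n$ grid in $I$. Put

$$z^{(n)}=z-D_0\,\frac{\int zD_0\,d\gamma_n}{\int D_0^2\,d\gamma_n}.$$

Then $\int z^{(n)}D_0\,d\gamma_n=0$, and $z^{(n)}\to z$ uniformly. Take the image of $\gamma_n$ under $(v,t)\mapsto[v,t,z^{(n)}(v,t)]$, and add masses at the four points above, with $z=0$. The added masses can be chosen bounded in $n$ and such that the resulting measure $\pi_n$ satisfies $\int xD_0\,d\pi_n=0$.

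Choose $t_1$ with $\varepsilon h(t_1)>5B$. Put $a_i=[\phi(t_i),t_i,0]$ for $i=0,1$, and

$$\mu_n=\delta_{a_0}+n^{-1}\delta_{a_1}+n^{-2}\pi_n .$$

The point $a_0$ will determine the weights, $a_1$ will keep the weights and the ridge term under control, and $\pi_n$ will enforce (15).

For large $n$ the support spans $\mathbb R^r$. Since $D_0$ vanishes at $a_0$ and $a_1$, we have $\int xD_0\,d\mu_n=0$. This is the unweighted score equation at $s^0$, so $\hat s(0)=s^0$.

Finally, divide every covariate except the second by $n^2$. This is equivalent to keeping the covariates and replacing the Euclidean norm, in both the error and the ridge term, by

$$\|s\|_{(n)}^2=s_2^2+n^4\sum_{j\ne2}s_j^2 .$$

We use the latter description. Note that $\|s^0-s^*\|_{(n)}=1$.

*Step 2: the weights are bounded and the ridge term is small.* Suppose that for infinitely many $n$ there is a fixed point, for some $\alpha$ and $\lambda$, with $\|s-s^*\|_{(n)}<1-\varepsilon$. Along a subsequence,

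$$s_1=1+O(n^{-2}),\qquad s_2\to c\in[\varepsilon,2],\qquad s_j=O(n^{-2})\quad(j\ge3).$$

For some $\Lambda=\Lambda_n\ge0$, equation (7) reads

$$a_0D(a_0)+n^{-1}a_1D(a_1)+n^{-2}\int xD\,d\pi_n=\Lambda\,(s_1,n^{-4}s_2,s_3,\dots,s_r).\tag{16}$$

The margin $s^Ta_1$ tends to $\phi(t_1)+ch(t_1)>5B$. All other points have $|u|\le3B+o(1)$. Hence $\bar\omega=\omega^+(a_1)$ is the largest weight. Likewise $\omega^-(a_1)$ is the smallest, so it is at most 1 by (6).

Take the inner product of (16) with $n(-h(t_0),\phi(t_0),0,\dots,0)$, which is orthogonal to $a_0$. This gives

$$\big(t_1\phi(t_0)-t_0\phi(t_1)\big)D(a_1)+n\Lambda\big(h(t_0)+o(1)\big)=O(\bar\omega/n).$$

The first coefficient is positive, because $\phi$ is strictly concave and $t_1>t_0$. Also $D(a_1)\ge C\bar\omega-1$ for a constant $C>0$. Therefore

$$\bar\omega=O(1),\qquad\Lambda=O(1/n).\tag{17}$$

*Step 3: the weights converge to a state.* By (17), equation (6) and the first coordinate of (16) give

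$$\eta(t_0)\omega^+(a_0)+\eta(-t_0)\omega^-(a_0)\to1,\qquad D(a_0)\to0 .$$

Solving these two relations shows that $\omega^\pm(a_0)\to w_\pm(c)$.

Since $w_-(c)<1<w_+(c)$ and $0\in\partial g(1)$, condition (8) at $a_0$ implies that $\beta_n=-b_n\log\sigma(m_n)$ for some $|m_n|\le s^Ta_0$. Pass to a subsequence with $m_n\to m$ and $b_n\to b\in[0,\infty]$.

If $0<b<\infty$, let $\Omega=\Omega_{b,\beta}$ with $\beta=\lim\beta_n$. If $b=0$ or $b=\infty$, let $\Omega$ be the step function with jump at $m$ and values $W(0\pm)$ or $W(\pm\infty)$, respectively. In every case, (8) and (9) show that if a sequence of margins tends to a continuity point $u$ of $\Omega$, then their weights tend to $\Omega(u)$.

Comparison with the weight at $a_1$ gives $\Omega(4B)\le\limsup\bar\omega<\infty$. If $0<b<\infty$, then $(c,\Omega)$ is a regular state, because the graph of $\partial g$ is closed. In the other two cases, at least one of $\pm u_c$ differs from $m$. Hence $\Omega_+=w_+(c)$ or $\Omega_-=w_-(c)$, and $(c,\Omega)$ is a step state.

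*Step 4: contradiction.* The third and fourth coordinates of (16), together with (17), give

$$\int z_j^{(n)}D\,d\gamma_n=n^2\Lambda s_{j+2}=O(1/n),\qquad j=1,2 .$$

For almost every $(v,t)\in I$, the function $\Omega$ is continuous at $\pm(v+c(t-v))$. The value of $D$ at the nearest grid point then tends to $D_{c,\Omega}(v,t)$. By bounded convergence, the state satisfies (15), which is impossible. So $\mu_n$ has the required property for all large $n$. ∎

The designs just constructed are ill-conditioned. This can be avoided when the penalty caps the weights. The construction also shows that part (i) depends on the model being correct.

**Corollary 6.** *(i) If $g$ is not exceptional and $g(\omega)=\infty$ for large $\omega$, the design in Theorem 5(ii) can be chosen with identity covariance.*

*(ii) Suppose that the true labels need not follow a logistic model, and let $s^*$ denote the logistic estimate from clean data. Then for $r\ge5$ the conclusion of Theorem 5(ii) holds for every penalty.*

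*Proof.* (i) Add to $\mu_n$ a mass $M^{-3/2}$ at $Me_2$ and at each $n^2Me_j$ with $j\ne2$. Whiten the covariates instead of dividing them by $n^2$.

For fixed $n$ and $M\to\infty$, the matrix $M^{-1/2}\int xx^Td\mu_n$ tends to the matrix of $\|\cdot\|_{(n)}^2$. So whitening induces, up to scale, a norm that tends to $\|\cdot\|_{(n)}$. The total mass and first absolute moment of the new points tend to zero. Hence $\hat s(0)\to s^0$. Since the weights are capped, the contributions of the new points to (6) and (7) also tend to zero, uniformly in $\alpha$ and $\lambda$.

Choose $M=M_n$ so large that all these errors are $O(n^{-5})$. A fixed point with ratio below $1-2\varepsilon$ then has $\|s-s^*\|_{(n)}<1-\varepsilon$. On the original points it satisfies (8), and it satisfies (6) and (16) up to errors $O(n^{-5}(1+\Lambda))$. Steps 2–4 multiply these equations by at most $n^2$, so they give the same contradiction.

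(ii) Only exceptional penalties remain. Carry out the construction in dimension $r-1$, with any generic $t_0$, and append a covariate that is zero at all existing points.

Fix $0<t'<t''<B$ and a small $\delta>0$. Add to $\pi_n$ four unit masses at $[\phi(t),t,0]$, for $t\in\{t',t''\}$ and new covariate $\zeta=\pm1$. Give them true probabilities $\sigma(t')+\zeta\delta$ and $\sigma(t'')-\zeta\delta$, and give their mirror images the complementary probabilities. Their contributions cancel in both the clean and the unweighted score equations, so $s^*$ and $\hat s(0)$ are as before.

Steps 2–4 and Proposition 4 show that any limiting state is regular with $c=1$. For an exceptional penalty this forces $\Omega=\omega^*$. The new coordinate of (16) then gives, in the limit, $2\tau\delta\,(F(t')-F(t''))=0$, where

$$F(t)=\frac{\sigma(t)\sigma(-t)}{\eta(t)\eta(-t)}=\frac{\sigma(t)\sigma(-t)}{pq+\tau^2\sigma(t)\sigma(-t)} .$$

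This is impossible, since $F$ is strictly decreasing on $(0,\infty)$. ∎

## 5. More than two classes

Zetterqvist et al. expect unbalanced noise to be harder to handle with several classes. The next result shows that the structure (4) is essentially necessary for exact recovery. It covers, for example, noise that sends each class to one neighbouring class. One design works against all penalties, all $\alpha$ and all $\rho_k$.

**Theorem 7.** *Let $K\ge3$, and let $T$ be invertible with two unequal off-diagonal entries in some column. There are a covariate with four values, positive true class probabilities $f$, and $\delta>0$ with the following property.*

*Let $\hat f$ minimise the weighted log loss over all class probabilities, without a ridge term. Suppose that, within each observed class, a strictly larger loss under $\hat f$ never has a larger weight. Suppose also that no covariate value has weight zero for all labels. Then $\max_{x,k}|\hat f_k(x)-f_k(x)|\ge\delta$.*

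The last assumption only excludes cases in which the fit is arbitrary at some covariate value.

*Proof.* Put $\eta_k(f)=\sum_jf_jT_{jk}$. For distinct $k,l,m$, the mixed derivative of $H=\log(\eta_k/\eta_l)$ in the directions $e_k-e_m$ and $e_l-e_m$ is

$$\frac{(T_{kl}-T_{ml})(T_{ll}-T_{ml})}{\eta_l^2}-\frac{(T_{kk}-T_{mk})(T_{lk}-T_{mk})}{\eta_k^2}.$$

Since $T$ is invertible, $\eta_k/\eta_l$ is not constant on the simplex. So this derivative vanishes identically only if both numerators vanish. If that happened for every triple, we would have

$$(T_{kk}-T_{mk})(T_{lk}-T_{mk})=0=(T_{kk}-T_{lk})(T_{mk}-T_{lk}).$$

Adding the two products gives $(T_{lk}-T_{mk})^2=0$ for every triple, contrary to assumption.

Hence there are a triple and four positive probability vectors

$$f^{ij}=f^{00}+ia(e_k-e_m)+ja(e_l-e_m),\qquad i,j\in\{0,1\},$$

with $\Delta H\ne0$, where $\Delta$ denotes summation over the four points with signs $(-1)^{i+j}$. Exchanging $k$ and $l$ if necessary, assume $\Delta H>0$. Note that $\Delta\log(f_k/f_l)=0$.

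Move $f^{00}$ and $f^{11}$ slightly in the direction $e_k-e_l$, and take the resulting four vectors as the truth. Then

$$f_k^{00}>f_k^{01},\quad f_k^{11}>f_k^{10},\quad f_l^{00}<f_l^{10},\quad f_l^{11}<f_l^{01},\quad\Delta\log(f_k/f_l)<\Delta H .$$

Choose $\delta$ so that every $\hat f$ within $\delta$ of the truth is positive and satisfies these five inequalities, with $H$ still evaluated at the truth.

Suppose that the weighted fit is such an $\hat f$. At each covariate value it satisfies $\hat f_j\propto\eta_j\omega_j$, where $\omega_j$ is the weight of label $j$. So all weights are positive. The first four inequalities give $\Delta\log\omega_k\ge0\ge\Delta\log\omega_l$. Therefore

$$\Delta\log(\hat f_k/\hat f_l)=\Delta H+\Delta\log\omega_k-\Delta\log\omega_l\ge\Delta H,$$

which contradicts the fifth. ∎

## 6. Discussion

The ratio (1) has no general bound below 1. In the setting of Section 4, neither a ridge term nor a different weight penalty provides one, unless that penalty is the one that reproduces the noise-corrected likelihood at its optimum. Since a penalty is exceptional for at most one noise level, tuning $\alpha$ cannot take the place of adapting to the noise level.

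The results also indicate which quantity to tune. After the substitution $w=\tau\omega$, Proposition 1 uses the single penalty $w\log w+(1-w)\log(1-w)$, with $\alpha=1$ and class means $\tau\rho_k$. The noise level then enters only through the total weight that is retained. For the original entropy, a common factor in the $\rho_k$ merely rescales the ridge parameter.

All our statements concern the population objective, and the lower bounds are worst-case bounds. They are compatible with small ratios for particular covariate distributions and with good classification accuracy. We have not determined whether the zero–one law holds for all penalties when $r\le3$, or whether it holds under identity covariance when the weights are not capped.

## References

J. Bootkrajang and A. Kabán. Label-noise robust logistic regression and its applications. *ECML PKDD*, 2012.

J. B. Copas. Binary regression models for contaminated data. *Journal of the Royal Statistical Society B*, 50:225–265, 1988.

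A. Karakulev, D. Zachariah and P. Singh. Adaptive robust learning using latent Bernoulli variables. *ICML*, 2024.

M. P. Kumar, B. Packer and D. Koller. Self-paced learning for latent variable models. *NIPS*, 2010.

T. Li, A. Beirami, M. Sanjabi and V. Smith. Tilted empirical risk minimization. *ICLR*, 2021.

T. Liu and D. Tao. Classification with noisy labels by importance reweighting. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 38:447–461, 2016.

P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

B. Luo, P. V. V. Kesireddy and A. Vallepu. Reliability-weighted direct preference optimization: Penalized weights for robust preference learning. arXiv:2610.41588, 2026.

R. M. Neal and G. E. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.

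A. Olmin and F. Lindsten. Robustness and reliability when training with noisy labels. *AISTATS*, 2022.

G. Patrini, A. Rozza, A. K. Menon, R. Nock and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

T. Sypherd, M. Diaz, J. K. Cava, G. Dasarathy, P. Kairouz and L. Sankar. A tunable loss function for robust classification: Calibration, landscape, and generalization. *IEEE Transactions on Information Theory*, 68, 2022.

O. Zetterqvist, R. Jörnsten and J. Jonasson. Robust neural network classification via double regularisation. arXiv:2112.08102, 2021.

Z. Zhang and M. R. Sabuncu. Generalized cross entropy loss for training deep neural networks with noisy labels. *NeurIPS*, 2018.
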